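\documentclass[journal,letterpaper]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Gau}{\mathcal{G}}
\newcommand{\Uau}{\mathcal{U}}
\newcommand{\Vd}{V_{\mathrm{det}}}
\newcommand{\Vr}{V_{\mathrm{rand}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Tight Trade-Off Between Memory and Regret Per Switch for Mixable Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm with logarithmic static regret under a mixable loss can compete against $S$ segments in $T$ rounds if we mix restarted copies of it. Polynomially many copies keep the regret per switch logarithmic, sub-polynomially many make it near-logarithmic, and logarithmically many make it squared logarithmic. We prove that limited memory forces this deterioration on every algorithm, whether or not it uses restarts and whatever its running time. Let $n=\lceil T/S\rceil$. We give a log-loss problem whose static version is solved over $n$ rounds with $O(\log n)$ regret and $O(\log n)$ bits. Its optimal deterministic switching regret with $K\log n$ bits is $Sh\log n$, where $h$ is the least integer with $\binom{K+h}{K}\ge n$. This holds for all $1\le K\le n$, up to constant factors in memory and regret. For randomized algorithms with $T^\gamma$ bits, we find the exact worst-case price: a switch costs $\lceil 1/\gamma\rceil$ times the static regret, when that regret dominates $\log T$ and $1/\gamma$ is not an integer. The obstruction already occurs for threshold functions on $n$ points under the square loss. They can be learned with $O(\log n)$ regret in polylogarithmic memory, yet their optimal regret per switch with $m$ bits is $\Theta(\log^2 n/\log m)$ for $\mathrm{polylog}(n)\le m\le n$.
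\end{abstract}

\section{Introduction}
A standard way to predict in a changing environment is to restart a static learner at many different times and mix the resulting runs \cite{willems,hs,gll,gg}. The known general methods of this kind lose regret when they keep fewer runs. We ask whether a different method could avoid that loss, and we show that none with comparable memory can.

\subsection{Online Learning}
In round $t$ of a \emph{game}, the learner sees a context $x_t$, produces an estimation $a_t$, sees an outcome $y_t$ and suffers $l(a_t,y_t)\in[0,\infty]$. The contexts and outcomes are arbitrary. The game also specifies a reference class $\mathcal C$, whose members $\theta$ map contexts to estimations. As in \cite{vovk,gll}, the learner is not required to follow a member of $\mathcal C$. Logarithms are natural unless a base is shown.

\subsection{Mixable Losses}
\begin{definition}\label{def:mix}
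The loss $l$ is $\alpha$-mixable if, for all estimations $a_i$ and probabilities $P_i$, there is an estimation $a=F(\{a_i,P_i\})$ such that
\begin{align*}
e^{-\alpha l(a,y)}\ge\sum_iP_ie^{-\alpha l(a_i,y)}\quad\text{for all }y.
\end{align*}
\end{definition}
Our lower bounds use the two most common examples.
\begin{example}
The log-loss $l(a,y)=-\log a(y)$, where $a$ is a distribution on the outcomes, is $1$-mixable.
\end{example}
\begin{example}
The square loss $l(a,y)=(a-y)^2$, with real $a$ and $y\in\{-1,1\}$, is $\frac12$-mixable \cite{vovk}.
\end{example}

\subsection{Notion of Regret and Oracle}
The regret against an oracle sequence $\theta_1,\ldots,\theta_T\in\mathcal C$ of finite loss is
\begin{align}
\sum_{t=1}^Tl(a_t,y_t)-\sum_{t=1}^Tl(\theta_t(x_t),y_t).\label{eq:regret}
\end{align}
A static oracle is constant. An $S$-segment oracle changes at most $S-1$ times.

\subsection{Competing Against Switching Oracles with Few Copies}
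Suppose that a base algorithm has logarithmic static regret. Starting a copy in every round gives logarithmic regret per switch with $T$ live copies \cite{willems,hs}. Geometric pruning leaves $O(\log T)$ copies and gives $O(\log^2T)$ regret per switch \cite{wk,hs,ptw}. Gy\"orgy, Linder and Lugosi \cite{gll} obtain the optimal order of regret with a time and space overhead of $O(T^\gamma\log T)$, for any fixed $\gamma>0$. A similar interpolation appears in \cite{zyjz} and remains in current use \cite{yyz}.

Our starting point is the work of Gokcesu and Gokcesu \cite{gg}. They seek optimal regret and low complexity at the same time, and reach $O(S\log^{1+\epsilon}(T/S))$ regret, for every $\epsilon>0$, with $T^{o(1)}$ copies. Their analysis needs only mixability and the guarantee of the base algorithm. It is natural to ask whether these hypotheses allow the $\epsilon$ to be removed, and whether the squared logarithm is necessary at logarithmic overhead.

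To our knowledge, no earlier lower bound answers either question for general algorithms. Lu and Hazan \cite{lh} prove a limit on the recursion used to analyze restart schedules. The memory bounds for expert advice in \cite{swxz,pr} concern problems where the static regret is already hard to achieve. We need the static problem to be easy on every sequence while the switching problem is hard.

The closest precedent for such a gap is in data streams. A running minimum takes one word, whereas the minimum over a sliding window takes linear space \cite{dgim}. We turn this observation into a statement about regret. Forgetting one value only makes the learner pay its static regret a second time. The main task is to make it pay many times inside a single segment, without letting it recover the loss in the other rounds.

\subsection{Contributions and Organization}
We prove unconditional lower bounds, each with a matching algorithm.

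\subsubsection{Problem Description} Section~\ref{sec:pre} defines learners with $m$ bits of memory.

\subsubsection{Algorithmic Framework and Design} Sections~\ref{sec:alg} and~\ref{sec:des} give an upper bound for every number of copies. They assemble known ideas.

\subsubsection{Deterministic Learners} Section~\ref{sec:det} shows that this upper bound is optimal over its entire range. In particular, logarithmic memory overhead forces squared logarithmic regret per switch, and constant overhead forces polynomial regret.

\subsubsection{Randomized Learners} Section~\ref{sec:rand} determines the leading constant for $T^\gamma$ bits. It is the step function $\lceil1/\gamma\rceil$.

\subsubsection{Threshold Functions} Section~\ref{sec:thr} gives a polylogarithmic-memory static learner for thresholds under the square loss, and determines their switching regret.

\subsubsection{Near-Optimal Cannot Be Made Optimal} Section~\ref{sec:any} gives one fixed game whose base algorithm has logarithmic regret at every run length, as assumed in \cite{gg}. No learner with $T^{o(1)}$ bits has $O(\log T)$ regret against a single switch in this game.

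\subsubsection{Conclusion} Section~\ref{sec:con} states what remains open.

\section{Problem Description}\label{sec:pre}
\subsection{Base Algorithm for the Static Problem}
\begin{assumption}\label{ass:base}
There is a deterministic base algorithm that, on every sequence of length at most $n$, has static regret at most $R(n)$ and stores at most $M(n)$ bits.
\end{assumption}
We prove this assumption for each game that we use, with no restriction on the order of the contexts or on the outcomes.

\subsection{The Dynamic Problem with Bounded Memory}
\begin{definition}\label{def:learner}
A deterministic $m$-bit learner has states $\sigma_t\in\{0,1\}^m$ and acts by
\begin{align*}
a_t=\phi_t(\sigma_{t-1},x_t),\qquad\sigma_t=\psi_t(\sigma_{t-1},x_t,y_t).
\end{align*}
The initial state and the maps $\phi_t,\psi_t$ are arbitrary, and may depend on the game, $T$ and $S$. A randomized $m$-bit learner is a distribution over deterministic ones.
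\end{definition}
Thus the clock, the random bits and all computation inside a round are free. We write $\Vd(T,S,m)$ for the smallest worst-case value of \eqref{eq:regret}, over all sequences and $S$-segment oracles, that a deterministic $m$-bit learner can guarantee. We define $\Vr(T,S,m)\le\Vd(T,S,m)$ in the same way, using the expected regret of a randomized learner on a fixed sequence.

\begin{remark}\label{rem:yao}
To bound $\Vr$ from below, it suffices to give a finitely supported distribution on sequences and oracles under which every deterministic learner has large expected regret.
\end{remark}

\begin{remark}
The schemes in \cite{wk,hs,gll,ptw,zyjz,gg} update all of their stored copies in every round. For any algorithm that reads its whole state in every round, our memory bounds are also bounds on the work per round.
\end{remark}

\section{Algorithmic Framework}\label{sec:alg}
\subsection{Mixture of Hyper-Experts}
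A hyper-expert is a predictor that is alive during an interval of rounds. Let $N_t\ge1$ of them be alive in round $t$, with estimations $a_{i,t}$. Algorithm~\ref{alg:mix} is the specialist mixture of \cite{fssw,cv}, with integer weights so that its memory can be counted in bits.

\begin{algorithm}[!t]
\caption{Mixture with Integer Weights}\label{alg:mix}
\begin{algorithmic}[1]
\FOR{$t=1,2,\ldots$}
\STATE Drop dead hyper-experts; give new ones weight $w_i=1$
\STATE Output $a_t=F(\{a_{i,t},\,w_i/\sum_jw_j\})$ and observe $y_t$
\IF{$l(a_t,y_t)<\infty$}
\STATE $w_i\leftarrow\max\{1,\lceil w_ie^{\alpha(l(a_t,y_t)-l(a_{i,t},y_t))}\rceil\}$ for all $i$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mix}
After round $t$, the weights sum to at most $W_t\triangleq2\sum_{\tau\le t}N_\tau$. If hyper-expert $i$ is born at $s$ and alive at $t$, then
\begin{align*}
\sum_{\tau=s}^tl(a_\tau,y_\tau)\le\sum_{\tau=s}^tl(a_{i,\tau},y_\tau)+\frac{\log W_t}{\alpha}.
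\end{align*}
\begin{proof}
By Definition~\ref{def:mix}, the multiplication does not increase the total weight. Births and rounding each add at most $N_\tau$ in round $\tau$. This proves the first claim.

For the second, we may assume that $i$ has finite loss, and then so does the mixture. The weight $w_i\le W_t$ is at least the exponential of $\alpha$ times the difference of the two cumulative losses.
\end{proof}
\end{lemma}

\subsection{The Trade-Off Function}
\begin{definition}
For $K\ge1$ and $n\ge2$, let
\begin{align*}
H(K,n)\triangleq\min\left\{h:\binom{K+h}{K}\ge n\right\}.
\end{align*}
\end{definition}
The inequalities $(r/s)^s\le\binom rs\le(er/s)^s$, used with $s=K$ and with $s=h$, give as $n\to\infty$
\begin{align}
H(K,n)=\begin{cases}
\Theta(n^{1/K}),&K\text{ fixed},\\
\Theta(\log n),&K=\Theta(\log n),\\
\Theta\big(1+\frac{\log n}{\log K}\big),&K\ge\log^2n.
\end{cases}\label{eq:H}
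\end{align}

\section{Algorithm Design}\label{sec:des}
\subsection{Hyper-Expert Scheme Design}
We use the binomial recursion known from dynamic data structures \cite{bs} and checkpointing \cite{griewank}.

\begin{lemma}\label{lem:sched}
If $r\le\binom{K+h}{K}-1$, we can give each $s\in\{1,\ldots,r\}$ a lifetime $[s,e(s))$, with $s<e(s)\le r+1$, such that every round lies in at most $K$ lifetimes and at most $h$ applications of $e$ lead from any $s$ to $r+1$.
\begin{proof}
By truncation, it suffices to treat $r=\binom{K+h}{K}-1$. If $K=0$ or $h=0$, then $r=0$. Otherwise, Pascal's rule splits the rounds into a left part scheduled with $(K,h-1)$, one middle round, and a right part scheduled with $(K-1,h)$. Let the middle lifetime extend to the end. It adds one application of $e$ for the left part and one lifetime for the right part.
\end{proof}
\end{lemma}

We divide time into periods of $n$ rounds and restart Algorithm~\ref{alg:mix} in each period. A copy of the base algorithm is born in every round. The first copy of a period lives for the whole period. The other $n-1$ follow Lemma~\ref{lem:sched} with $h=H(K,n)$.

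\subsection{Memory and Regret Analysis}
\begin{theorem}\label{thm:upper}
For an $\alpha$-mixable loss under Assumption~\ref{ass:base}, this scheme uses $(K+1)(M(n)+O(\log n))$ bits. Its regret against $S$ segments is at most
\begin{align*}
\left(\left\lceil\frac Tn\right\rceil+(S-1)H(K,n)\right)\left(R(n)+\frac{\log(2n^2)}{\alpha}\right).
\end{align*}
\begin{proof}
At most $\min\{K+1,n\}$ copies are alive, so the weights are at most $2n^2$. Cut the horizon at the starts of the periods and at the switches. A piece that starts a period is an initial part of one lifetime. Any other piece starts at a switch and consists of initial parts of at most $H(K,n)$ lifetimes. Apply Lemma~\ref{lem:mix} and Assumption~\ref{ass:base} to each of these parts.
\end{proof}
\end{theorem}

\section{Deterministic Learners with Optimal Binomial Trade-Off at Every Memory Size}\label{sec:det}
\subsection{A Game with a Small Static Learner}
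\begin{definition}
Let $q$ be a prime power and $D\in\{1,2\}$. The game $\Gau(N,q,D)$ has the log-loss, outcomes in $\Fq\cup\{\bot\}$, and contexts $(x,z)\in\{1,\ldots,N\}\times\Fq$. We call $x$ the \emph{position}. For every $j\in\{0,\ldots,N\}$ and every polynomial $u$ of degree less than $D$ over $\Fq$, called the \emph{secret}, the class contains
\begin{align*}
\theta_{j,u}(x,z)=\begin{cases}
\text{point mass at }\bot,&x<j,\\
\text{point mass at }u(z),&x=j,\\
\text{uniform on }\Fq,&x>j.
\end{cases}
\end{align*}
\end{definition}
When all outcomes are field elements, a static oracle can use a secret only at the smallest position that occurs. A switching oracle can use one at any position that is the smallest in some suffix.

\begin{lemma}\label{lem:bayes}
In $\Gau(N,q,D)$, the Bayes mixture with uniform prior has
\begin{align*}
R(n)=\log(N+1)+D\log q,\quad M(n)=O(\log(Nqn)).
\end{align*}
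\begin{proof}
The regret is at most the logarithm of the class size. To represent the posterior, we store the following.
\begin{itemize}
\item The largest position $x^-$ seen with outcome $\bot$, initially $-1$.
\item The smallest position $x^+$ seen with a field outcome, initially $N+1$.
\item The number $c$ of field outcomes seen at $x^+$.
\item The set of secrets consistent with these $c$ outcomes, given by at most $D$ interpolation points or by a flag for the empty set.
\end{itemize}
The last two items are reset when $x^+$ decreases.

The likelihood of $\theta_{j,u}$ vanishes unless $x^-<j\le x^+$. In that range, up to a common factor, it equals $1$ if $j<x^+$, equals $q^c$ if $j=x^+$ and $u$ is consistent, and is $0$ otherwise. If all likelihoods vanish, no static oracle has finite loss and we predict uniformly.
\end{proof}
\end{lemma}

\subsection{Regret Analysis}
\begin{theorem}\label{thm:det}
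Let $2\le S<T$ and $n=\lceil T/S\rceil$, and let $q$ be the power of two in $[2n^6,4n^6)$. The game $\Gau(n^2+1,q,2)$ has $R(n),M(n)=O(\log n)$. There is an absolute constant $C$ such that, for every $1\le K\le n$,
\begin{align*}
m\le K\log_2n&\ \Rightarrow\ \Vd(T,S,m)\ge S\,H(K,n)\log n,\\
m\ge CK\log_2n&\ \Rightarrow\ \Vd(T,S,m)\le CS\,H(K,n)\log n.
\end{align*}
\end{theorem}

The upper bound follows from Lemma~\ref{lem:bayes} and Theorem~\ref{thm:upper}. For the lower bound, fix a deterministic learner with $m\le K\log_2n$ bits. Split the first $n\lfloor S/2\rfloor\le T$ rounds into \emph{epochs} of length $n$.

We first show that an arbitrary state behaves like a list of fewer than $K$ secrets. This step is in the spirit of the reductions from memory to pebbling in \cite{dnw}, and it uses two-point sampling \cite{cg}.

\begin{definition}
A state $\sigma$ \emph{knows} $(x,u)$ in round $t$ if, for every $z\in\Fq$, the estimation $\phi_t(\sigma,(x,z))$ gives $u(z)$ a probability greater than $(1+1/n)/q$.
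\end{definition}

\begin{lemma}\label{lem:know}
For each epoch, there are secrets $u_1,\ldots,u_{n^2}$ such that, in every round of the epoch, every state knows at most $K-1$ of the pairs $(x,u_x)$.
\begin{proof}
Fix $t,\sigma,x$. Let $Y_z$ be the set of field elements that receive probability at most $(1+1/n)/q$ on the context $(x,z)$. Since probabilities sum to one, $|Y_z|\ge q/(n+1)$.

Draw $u$ uniformly and let $Z$ count the $z$ with $u(z)\in Y_z$. The values $u(z)$ are uniform and pairwise independent. Hence $\E Z\ge q/(n+1)$ and $\operatorname{Var}Z\le\E Z$. The state knows $(x,u)$ exactly when $Z=0$. By Chebyshev's inequality, this has probability at most $(n+1)/q\le n^{-5}$.

Now draw the secrets independently. Take a union bound over the rounds, the states and the sets of $K$ positions. The claim fails with probability at most
\begin{align*}
n\cdot2^m\cdot n^{2K}\cdot n^{-5K}\le n^{1-2K}<1,
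\end{align*}
so suitable secrets exist.
\end{proof}
\end{lemma}

Fix these secrets. Call a position $x$ \emph{known} if the learner's current state knows $(x,u_x)$. To \emph{play} an unknown position $x$, we choose a $z$ that witnesses this and present the context $(x,z)$ with the outcome $u_x(z)$. The learner then loses at least $\log q-1/n$.

\begin{lemma}\label{lem:pebble}
We can play an unknown position in every round of the epoch so that some position $j$ is played at least $H(K,n)$ times, and no smaller position is played after the first play of $j$.
\begin{proof}
We keep a list of positions $j_1<\cdots<j_r$ with play counts $c_1\ge\cdots\ge c_r\ge1$. It is initially empty. Each round has one of two forms.

\emph{All listed positions are known.} Then $r\le K-1$. Among the $K$ positions that follow the largest one played so far in the epoch (initially, among $1,\ldots,K$), one is unknown. We play it and append it with count $1$.

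\emph{Some listed $j_i$ is unknown.} We play it and raise its count to $c_i+1$. We delete all later entries, and also all earlier entries with count $c_i$.

No position exceeds $nK\le n^2$, and the list has at most $K$ entries. Pad the counts with zeros to a vector of length $K$. Both moves keep this vector non-increasing, and both make it strictly larger in lexicographic order. For the second move, this is because the first coordinate that was equal to $c_i$ becomes $c_i+1$, while the preceding ones are unchanged.

Let $j$ be the first entry of the final list and $h$ its count. We have produced $n+1$ distinct non-increasing vectors in $\{0,\ldots,h\}^K$. There are $\binom{K+h}{K}$ such vectors, so $h\ge H(K,n)$. A deleted position never returns, so $j$ has been listed ever since its first play. Playing a smaller position during that time would have deleted it.
\end{proof}
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:det}]
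Apply Lemma~\ref{lem:pebble} in each epoch. The oracle uses $\theta_{0,0}$ until the first play of $j$, and $\theta_{j,u_j}$ from then on. It loses nothing when $j$ is played, and $\log q$ in the other rounds. The learner loses at least $n\log q-1$ in the epoch. So the regret of the epoch is at least
\begin{align*}
H(K,n)\log q-1\ge5H(K,n)\log n.
\end{align*}

After the last epoch, present the position $n^2+1$ and the field element that the learner considers least likely. The oracle does not switch and loses $\log q$ per round, while the learner loses at least as much. The oracle has at most $S$ segments, and there are $\lfloor S/2\rfloor\ge S/3$ epochs.
\end{proof}

\begin{remark}
By \eqref{eq:H}, a deterministic learner with $O(\log n)$ times the memory of the base algorithm has regret $\Omega(S\log^2(T/S))$. So the linearithmic scheme of \cite[Sec.~VI]{gg} has the best order of regret that a general deterministic method can have at its memory size.
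\end{remark}

\section{Randomized Learners and the Exact Price of Polynomial Memory}\label{sec:rand}
Against a randomized learner, we cannot tell which secrets have been forgotten. If we repeated many secrets, it would remember some by chance and collect a large gain. We therefore repeat only one, and hide the repetitions among fresh secrets.

\subsection{Planting a Secret in a Tree}
Fix a \emph{neutral} estimation. The \emph{gain} of a predictor is the loss of the neutral estimation minus its own loss. Let $\Uau$ be a finite set of secrets. For each position $j$ and each $u\in\Uau$, suppose that we have a random \emph{block}, that is, a random sequence of contexts and outcomes. All blocks have the same length.

\begin{definition}
The blocks are \emph{$\alpha$-fair} if, for every $j$ and every deterministic sequential predictor, the gain $g$ on the block of $(j,U)$ satisfies $\E e^{\alpha g}\le1$ when $U$ is uniform on $\Uau$.
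\end{definition}

Take a complete $B$-ary tree with $k$ levels, where $B\ge2$. It has fewer than $2B^{k-1}$ nodes. Label its leaves from left to right with consecutive positions. Each node $v$ gets a \emph{tag} $Z_v=(J_v,U_v)$, under one of two laws.
\begin{itemize}
\item Under the \emph{null law}, the tags are independent. The position $J_v$ is uniform on the leaves below $v$, and $U_v$ is an independent uniform secret.
\item Under the \emph{planted law}, we draw a uniform leaf $J^*$ and a uniform secret $U^*$. The $k$ nodes on the path from $J^*$ to the root get the tag $(J^*,U^*)$. The others get independent null tags.
\end{itemize}
We visit the nodes in post-order: first the subtrees of the children from left to right, then the node itself. Each node emits a block for its tag, using fresh randomness. The order has the following property.
\begin{itemize}
\item[(P)] The leaf $J^*$ is the first node of the path to be visited. Every later node $v$ off the path has $J_v>J^*$.
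\end{itemize}

Fix a deterministic $m$-bit learner and put $\delta=\sqrt{m/B}$. Let $\sigma_v$ be its state just before the block of $v$. The next proof uses the average encoding argument familiar from round elimination \cite{sv}.

\begin{lemma}\label{lem:forget}
Let $v$ be the root of a tree of height $\ell$, and fix the state in which the learner enters this tree. The distributions of $(\sigma_v,Z_v)$ under the planted and null laws are within total variation $\ell\delta$.
\begin{proof}
The two laws agree if $\ell=0$. For $\ell\ge1$, the planted law chooses a uniform child $w$, uses the planted law in its subtree and the null law in the other subtrees, and sets $Z_v=Z_w$. Define a hybrid law that uses the null law in the subtree of $w$ too, and still sets $Z_v=Z_w$.

Condition on $w$ and on the state at the start of its subtree. Under both the planted and the hybrid law, $(\sigma_v,Z_v)$ is obtained from $(\sigma_w,Z_w)$ by the same random map. By induction, these two laws are within $(\ell-1)\delta$.

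It remains to compare the hybrid and null laws. Let $Q_w$ be the null joint distribution of $(\sigma_v,Z_w)$, and let $Q'_w$ be the product of its marginals. The hybrid distribution of $(\sigma_v,Z_v)$ is the average of the $Q_w$. Its null distribution is the average of the $Q'_w$. The tags of the $B$ children are independent under the null law, so
\begin{align*}
\sum_wI(\sigma_v;Z_w)\le I\big(\sigma_v;(Z_w)_w\big)\le m\log2.
\end{align*}
By Pinsker's and Jensen's inequalities, the two averages are within $\sqrt{m\log2/(2B)}\le\delta$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:gain}
Let the blocks be $\alpha$-fair. From any initial state, the learner's expected gain over the whole planted tree is at most
\begin{align*}
\frac k\alpha\big(\log2+k\delta\log(1+|\Uau|)\big).
\end{align*}
\begin{proof}
Let $g_v$ be the gain on the block of $v$, and set
\begin{align*}
G_v(\sigma,j,u)=\E[e^{\alpha g_v}\mid\sigma_v=\sigma,Z_v=(j,u)].
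\end{align*}
By fairness, its average over $u$ is at most $1$. In particular, $0\le G_v\le|\Uau|$. By Jensen's inequality, the conditional mean of $\alpha g_v$ is at most $\log G_v$. Given $(\sigma_v,Z_v)$, the distribution of $g_v$ does not depend on whether $v$ is on the path.

Condition on $v$ being off the path. Then $U_v$ is uniform and independent of $(\sigma_v,J_v)$, so $\E\log G_v\le0$.

Condition instead on $v$ being on the path. Its subtree then follows the planted law, independently of the state in which the learner enters it. If that subtree followed the null law, we would have $\E\log(1+G_v)\le\log2$. The function $\log(1+G_v)$ takes values in $[0,\log(1+|\Uau|)]$. Lemma~\ref{lem:forget} therefore gives
\begin{align*}
\alpha\,\E[g_v\mid v\text{ on the path}]\le\log2+k\delta\log(1+|\Uau|).
\end{align*}
The probabilities of being on the path sum to $k$.
\end{proof}
\end{lemma}

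\subsection{Regret Analysis}
\begin{theorem}\label{thm:stair}
Fix $\gamma\in(0,1)$ such that $1/\gamma$ is not an integer. Let $T\to\infty$ with $2\le S=T^{o(1)}$, $m=\lfloor T^\gamma\rfloor$ and $q=2^{\lceil\log^2T\rceil}$. In $\Gau(T,q,1)$, the base algorithm has $R(T)=(1+o(1))\log q$ and $M(T)=O(\log^2T)$. Both $\Vr(T,S,m)$ and $\Vd(T,S,m)$ equal
\begin{align*}
(1+o(1))\left(1+(S-1)\left\lceil\frac1\gamma\right\rceil\right)R(T).
\end{align*}
The upper bound holds for all mixable games with $M(T)=T^{o(1)}$ and $\alpha R(T)/\log T\to\infty$.
\begin{proof}
Put $k=\lceil1/\gamma\rceil\ge2$, so that $1/k<\gamma<1/(k-1)$. For the upper bound, use Theorem~\ref{thm:upper} with $n=T$ and $K=\lceil kT^{1/k}\rceil$. Then $H(K,T)\le k$, and the memory is $T^{1/k+o(1)}\le m$.

For the lower bound, let $\Uau=\Fq$ and let the neutral estimation be uniform on $\Fq$. The block of $(j,u)$ is the single round with context $(j,0)$ and outcome $u$. These blocks are $1$-fair, because $\E[q\,a(U)]\le1$ for every distribution $a$. Take $B=\lfloor(T/(2S))^{1/(k-1)}\rfloor$. Then $\delta\to0$.

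In round one, present position $1$ with a uniform field outcome. Next, present $S-1$ independent planted trees, on successive ranges of positions starting at $2$. This takes at most $T$ rounds and uses only positions below $T$. Fill the remaining rounds with position $T$ and uniform field outcomes.

The oracle starts with $\theta_{1,y_1}$. In each tree, it switches to $\theta_{J^*,U^*}$ at the visit to $J^*$. By (P), it gains $\log q$ in round one and at each node on a planted path, and it is neutral elsewhere. Its total gain is $(1+(S-1)k)\log q$.

By Lemma~\ref{lem:gain}, the learner's expected gain is $o(\log q)$ per tree. It is nonpositive outside the trees. Remark~\ref{rem:yao} completes the proof.
\end{proof}
\end{theorem}

\begin{remark}
Given the contexts and the oracle, the outcomes in this proof are drawn from the oracle's own distributions. So the bound also holds for the expected redundancy of piecewise stationary sources with side information.
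\end{remark}

\section{Optimal Regret Per Switch for Threshold Functions under the Square Loss}\label{sec:thr}
The preceding games were designed for the lower bound and have unbounded losses. We now show the same effect for a familiar class. The contexts are $x\in\{1,\ldots,N\}$, the outcomes are $y\in\{-1,1\}$, the loss is the square loss, and the class consists of
\begin{align*}
\theta_c(x)=\mathbf 1\{x\le c\},\qquad c\in\{0,\ldots,N\}.
\end{align*}
Fixed Share \cite{hw} has $O(\log N+\log(T/S))$ regret per switch, but it stores a weight for every threshold.

\subsection{Base Algorithm with Polylogarithmic Memory}
We need a one-sided version of the merge-and-reduce summaries for biased quantiles \cite{zw}.

\begin{lemma}\label{lem:sketch}
Consider a stream of $\{0,1\}$-valued functions on the nonnegative integers that are all non-decreasing or all non-increasing. Let $C_t$ be the sum of the first $t$. We can maintain a monotone, integer-valued $\hat C_t$ such that
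\begin{align*}
|\hat C_t-C_t|\le C_t/13
\end{align*}
and $\hat C_t-C_t$ is pointwise monotone in $t$, in a direction of our choice. If all jumps lie in $\{0,\ldots,N\}$, this takes $O(\log^4(2t)\log(2Nt))$ bits.
\begin{proof}
As in a binary counter, keep at most one summary at each level $\ell$, representing $2^\ell$ inputs. A new input is a summary at level $0$. Two summaries at level $\ell-1$ are replaced by their sum, with each value rounded to its leading $1+\lceil\log_2(30\ell^2)\rceil$ binary digits. We always round up, or always round down. Let $\hat C_t$ be the sum of the summaries.

Rounding preserves monotonicity and has relative error at most $1/(30\ell^2)$. The accumulated relative error is at most $e^{\pi^2/180}-1<1/13$. A summary at level $\ell\ge1$ takes $O(\ell^3)$ values, so it has that many jumps. We store the location and the height of every jump.
\end{proof}
\end{lemma}

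\begin{lemma}\label{lem:thr}
The threshold game has a base algorithm with
\begin{align*}
R(n)=50\log(N+1),\quad M(n)=O(\log^4(2n)\log(2Nn)).
\end{align*}
\begin{proof}
Let $\eta=1/50$. The algorithm keeps scores $\hat L_t(c)$, starting from zero. In round $t$, it outputs the mean $a_t$ of $\theta_c(x_t)$ under the weights $e^{-\eta\hat L_{t-1}(c)}$. Put $b_t=\mathbf 1\{a_t\ge1/2\}$ and $l_t(a)=(a-y_t)^2$. Say that $c$ \emph{dissents} if $\theta_c(x_t)\ne b_t$, and let
\begin{align*}
\Delta_t=l_t(1-b_t)-l_t(b_t)-\tfrac14,\qquad|\Delta_t|\le\tfrac{13}4.
\end{align*}
Let $D_t(c)$ count the dissents of $c$ up to round $t$. Let $L_t(c)$ be the sum of $\Delta_\tau$ over those rounds. Then
\begin{align}
L_t(c)+\tfrac14D_t(c)=\sum_{\tau\le t}\big(l_\tau(\theta_c(x_\tau))-l_\tau(b_\tau)\big).\label{eq:score}
\end{align}

There are four types $(b_t,y_t)$ of round. Within a type, $\Delta_t$ is constant, and the dissent indicators are monotone in $c$ in a common direction. We summarize each of the four dissent counts by Lemma~\ref{lem:sketch}, rounding up if its coefficient $\Delta$ is positive and down otherwise. Define $\hat L_t$ by using these summaries in place of the exact counts. The memory bound follows. Moreover, $\hat L_t-L_t$ is non-decreasing in $t$, and
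\begin{align}
\hat L_t\le L_t+\tfrac14D_t.\label{eq:round}
\end{align}

Let $\rho=|a_t-b_t|\le1/2$ be the dissenters' share of the weight. For the square loss,
\begin{align*}
l_t(a_t)-l_t(b_t)=\rho(\Delta_t+\tfrac14)-\rho(1-\rho)\le\rho(\Delta_t-\tfrac14).
\end{align*}
Put $\Phi_t=\sum_ce^{-\eta\hat L_t(c)}$. Rounding only raises the scores. Also, $e^{-s}\le1-s+s^2$ for $|s|\le1$, and $\eta\Delta_t^2\le1/4$. Hence
\begin{align*}
\log(\Phi_t/\Phi_{t-1})&\le\rho(e^{-\eta\Delta_t}-1)\le-\eta\rho(\Delta_t-\tfrac14)\\
&\le-\eta\big(l_t(a_t)-l_t(b_t)\big).
\end{align*}
Since $\Phi_0=N+1$ and $\Phi_t\ge e^{-\eta\hat L_t(c)}$, summation gives
\begin{align*}
\sum_{\tau\le t}\big(l_\tau(a_\tau)-l_\tau(b_\tau)\big)\le\hat L_t(c)+50\log(N+1).
\end{align*}
Now apply \eqref{eq:round} and \eqref{eq:score}.
\end{proof}
\end{lemma}
The scores are piecewise constant with $O(\log^4(2t))$ pieces. So each round also takes only polylogarithmically many operations.

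\subsection{Regret Analysis}
For the square loss, we take $0$ as the neutral estimation.

\begin{corollary}\label{cor:square}
Let $n\ge16$, $m\ge1$ and $|\Uau|=2^d$ with $d\ge19$. Suppose that, for a uniform secret, the outcomes of a block are independent uniform signs. Suppose also that each context is determined by the position and the earlier outcomes of the block. Choose
\begin{align*}
B=\lceil400m\log_2^2n\rceil,\qquad k=1+\lfloor\log_Bn^{1/4}\rfloor.
\end{align*}
Then the tree has at most $n^{1/4}$ leaves and $2n^{1/4}$ nodes, and the learner's expected gain on it is at most $0.15kd$. If $m\ge\log n$, then $k=\Omega(1+\log n/\log m)$.
\begin{proof}
The gain in a round is $2ay-a^2$. For a uniform sign $y$, we have $\E e^{(2ay-a^2)/2}=e^{-a^2/2}\cosh a\le1$. So the blocks are $\frac12$-fair. Since $k\le\log_2n$, we have $k\delta\le1/20$. Lemma~\ref{lem:gain} bounds the gain by $2k(1+(d+1)/20)\log2\le0.15kd$. The other claims follow from the choice of $B$ and $k$.
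\end{proof}
\end{corollary}

\begin{theorem}\label{thm:thr}
There is an absolute constant $n_0$ with the following property. Let $S\ge2$, $n=\lceil T/S\rceil\ge n_0$, $n\le N\le e^{\sqrt n}$ and $m\ge\log^{12}N$. In the threshold game, both $\Vr(T,S,m)$ and $\Vd(T,S,m)$ are
\begin{align*}
\Theta\left(S\log N\left(1+\frac{\log n}{\log m}\right)\right).
\end{align*}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} and Lemma~\ref{lem:thr} with $K=\lfloor\sqrt m\rfloor$. The memory is $O(\sqrt m\log^5N)$, which is at most $m$ when $n_0$ is large. The regret follows from \eqref{eq:H}.

For the lower bound, let $d=\lfloor\frac14\log_2N\rfloor$ and $\Uau=\{0,\ldots,2^d-1\}$. The block of $(j,u)$ is a binary search for $c=j2^d+u$. Write $u_1,\ldots,u_d$ for the binary digits of $u$, most significant first. Round $i$ of the block has
\begin{align*}
x=j2^d+\sum_{r<i}u_r2^{d-r}+2^{d-i},\qquad y=2u_i-1.
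\end{align*}
These blocks satisfy Corollary~\ref{cor:square}. We have $x\le c$ exactly when $u_i=1$. So $\theta_c$ gains $\sum_iu_i$ on the block, which has mean $d/2$. Every threshold below $j2^d$ is neutral on it.

Present $\lfloor S/2\rfloor$ independent planted trees, each on the positions $1,\ldots,B^{k-1}$. A tree takes at most $2n^{1/4}d\le n$ rounds. All contexts and cuts are below $(n^{1/4}+1)2^d\le N$. Fill the remaining rounds with the context $N$ and uniform signs.

In each tree, the oracle uses $\theta_0$ until the visit to $J^*$, and the cut $J^*2^d+U^*$ from then on. By (P), its expected gain is $kd/2$. The learner's is at most $0.15kd$. In the remaining rounds, the oracle is neutral and the learner's expected gain is nonpositive. The expected regret is therefore at least $0.35\lfloor S/2\rfloor kd$.
\end{proof}
\end{theorem}

\begin{remark}
For $N=T$ and a single switch, the optimal regret is $\Theta(\log^2T/\log\log T)$ with $\log^pT$ bits, for every fixed $p\ge12$. Reaching the order of Fixed Share requires $T^{\Omega(1)}$ bits.
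\end{remark}

\section{Sub-Polynomial Memory Excludes Logarithmic Regret Per Switch in a Fixed Game}\label{sec:any}
So far, the class has grown with the horizon, and a short run of the base algorithm could have regret of order $\log N$. The assumption in \cite{gg} is stronger: one base algorithm has logarithmic regret at every run length. We show that this does not change the answer.

We use the square loss, with outcomes $\pm1$ and contexts $(x,i)$ that are pairs of positive integers. For every integer $j\ge0$ and every infinite sign sequence $u$, the class contains
\begin{align*}
\theta_{j,u}(x,i)=\begin{cases}
3,&x<j,\\
2^{-i}u_i,&x=j,\\
0,&x>j.
\end{cases}
\end{align*}
The value $3$ acts as a bounded penalty. At horizon $T$, we allow only positions $x\le T$, so that a position fits in $O(\log T)$ bits.

\begin{lemma}\label{lem:any}
This game has a base algorithm, independent of $T$, with static regret $O(\log(2t))$ on every sequence of every length $t$. At horizon $T\ge2$, it uses $O(\log^5T)$ bits.
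\begin{proof}
Let $C_t(j)$ count the rounds $\tau\le t$ whose position is at most $j$. Maintain $\hat C_t$ by Lemma~\ref{lem:sketch}, and put
\begin{align*}
A_t=\{j\ge1:\hat C_t(j)>2\hat C_t(j-1)\}.
\end{align*}
Then $A_0$ is empty and $|A_t|=O(\log(2t))$.

If $j\ge1$ and $j\notin A_t$, then $C_t(j)\le3C_t(j-1)$. The predictor $\theta_{j,u}$ gains at most $1$ when $x=j$, and at most $-3$ when $x<j$. Its gain over the first $t$ rounds is therefore nonpositive. For $j=0$, the gain is zero.

We run Algorithm~\ref{alg:mix} with the constant predictor $0$, which lives forever, and with one specialist for each $j\in A_{t-1}$. A specialist is born when $j$ enters this set and dies when $j$ leaves it. It predicts $0$ in round $t$ unless $x=j$ and $2^i\le t$. For each $i$, it handles those rounds by the aggregating algorithm \cite{vovk} over the two constants $\pm2^{-i}$. This has regret at most $2\log2$ and needs only the sum of the outcomes.

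Compare the specialist with $\theta_{j,u}$ during its life up to round $t$. It is no worse when $x\ne j$. The aggregating algorithms cost at most $2\log2\cdot\log_2t$ in total. A round $\tau$ with $x=j$ and $2^i>\tau$ costs at most $2/\tau$. Its regret is thus $O(\log(2t))$.

Now fix $\theta_{j,u}$ and $t$. If $j\notin A_t$, apply Lemma~\ref{lem:mix} to the predictor $0$. Otherwise, let $s\le t$ be the last round with $j\notin A_{s-1}$. The gain of $\theta_{j,u}$ through round $s$ is at most $1$. Apply Lemma~\ref{lem:mix} to the predictor $0$ on $[1,s]$, and to the specialist on $[s+1,t]$. In both cases, the regret is $O(\log(2t))$. The memory is dominated by $\hat C_t$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:any}
Let $S\ge2$, $n=\lceil T/S\rceil\ge n_0$ and $m\ge\log^{12}T$, where $n_0$ is an absolute constant. In this game, both $\Vr(T,S,m)$ and $\Vd(T,S,m)$ are
\begin{align*}
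\Theta\left(S\log n+\frac{S\log^2n}{\log m}\right).
\end{align*}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with Lemma~\ref{lem:any} and $K=\lfloor\sqrt m\rfloor$.

For the lower bound, let $d=\lfloor\frac14\log_2n\rfloor$ and $\Uau=\{-1,1\}^d$. The block of $(j,u)$ has $d$ groups. Group $i$ consists of $r_i=4^{i-1}$ rounds with the context $(j,i)$. We draw its outcomes as independent uniform signs, and negate all of them if their sum has the sign opposite to $u_i$. For a uniform $u$, the resulting outcomes are still independent uniform signs. So Corollary~\ref{cor:square} applies.

Let $Y_i$ be the sum of the outcomes in group $i$. From $\E Y_i^2=r_i$ and $\E Y_i^4\le3r_i^2$, H\"older's inequality gives $\E|Y_i|\ge\sqrt{r_i/3}$. Extend $u$ arbitrarily to an infinite sequence. The expected gain of $\theta_{j,u}$ on the group is
\begin{align*}
2^{1-i}\E|Y_i|-4^{-i}r_i\ge\frac1{\sqrt3}-\frac14>0.3.
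\end{align*}

A block has at most $\sqrt n/3$ rounds, so a tree has at most $n$. Present $\lfloor S/2\rfloor$ independent planted trees on the positions $1,\ldots,B^{k-1}$. Fill the remaining rounds with the context $(T,1)$ and uniform signs. In each tree, the oracle uses $j=0$ until the visit to $J^*$, and $\theta_{J^*,U^*}$ from then on. By (P) and Corollary~\ref{cor:square}, the expected regret is at least $(0.3-0.15)\lfloor S/2\rfloor kd$.
\end{proof}
\end{theorem}

\begin{remark}
With $S=2$ and $m=T^{o(1)}$, every learner has regret $\omega(\log T)$. Hence, under mixability and a logarithmic static guarantee alone, the near-logarithmic regret of \cite{gg} cannot be made logarithmic with sub-polynomial memory.
\end{remark}

\section{Conclusion}\label{sec:con}
We determined the worst-case cost of turning a small static learner into a switching learner under a mixable loss. For deterministic learners, multiplying the memory by $K$ leaves a factor $H(K,\lceil T/S\rceil)$ in the regret, up to constant factors in both quantities. With $T^\gamma$ bits, the exact factor per switch is $\lceil1/\gamma\rceil$ under the conditions of Theorem~\ref{thm:stair}, even with randomization. A factor of order $\log(T/S)/\log m$ is already necessary for thresholds.

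Three limits remain. Our randomized bounds are tight only from polylogarithmic memory upward, so we do not know whether randomization improves Theorem~\ref{thm:det} for small $K$. Our reference classes are not convex, and the results leave room for better methods on convex classes. Finally, we do not bound the running time of algorithms that keep a large store and read little of it in each round.

\begin{thebibliography}{99}
\bibitem{willems} F.~M.~J. Willems, ``Coding for a binary independent piecewise-identically-distributed source,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{hs} E.~Hazan and C.~Seshadhri, ``Efficient learning algorithms for changing environments,'' in \emph{Proc. ICML}, 2009.
\bibitem{gll} A.~Gy\"orgy, T.~Linder, and G.~Lugosi, ``Efficient tracking of large classes of experts,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, 2012.
\bibitem{gg} K.~Gokcesu and H.~Gokcesu, ``Near-linear time algorithm with near-logarithmic regret per switch for mixable/exp-concave losses,'' arXiv:2109.13786, 2021.
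\bibitem{vovk} V.~Vovk, ``Competitive on-line statistics,'' \emph{Int. Stat. Rev.}, vol.~69, no.~2, 2001.
\bibitem{wk} F.~Willems and M.~Krom, ``Live-and-die coding for binary piecewise i.i.d. sources,'' in \emph{Proc. ISIT}, 1997.
\bibitem{ptw} J.~Veness, M.~White, M.~Bowling, and A.~Gy\"orgy, ``Partition tree weighting,'' in \emph{Proc. Data Compression Conf.}, 2013.
\bibitem{zyjz} L.~Zhang, T.~Yang, R.~Jin, and Z.-H. Zhou, ``Dynamic regret of strongly adaptive methods,'' in \emph{Proc. ICML}, 2018.
\bibitem{yyz} S.~Yang, W.~Yang, and L.~Zhang, ``Strongly adaptive online learning achieves uniform discounted regret,'' arXiv:2610.39292, 2026.
\bibitem{lh} Z.~Lu and E.~Hazan, ``On the computational efficiency of adaptive and dynamic regret minimization,'' arXiv:2207.00646, 2022.
\bibitem{swxz} V.~Srinivas, D.~P. Woodruff, Z.~Xu, and S.~Zhou, ``Memory bounds for the experts problem,'' in \emph{Proc. STOC}, 2022.
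\bibitem{pr} B.~Peng and A.~Rubinstein, ``Near optimal memory-regret tradeoff for online learning,'' in \emph{Proc. FOCS}, 2023.
\bibitem{dgim} M.~Datar, A.~Gionis, P.~Indyk, and R.~Motwani, ``Maintaining stream statistics over sliding windows,'' \emph{SIAM J. Comput.}, vol.~31, no.~6, 2002.
\bibitem{fssw} Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth, ``Using and combining predictors that specialize,'' in \emph{Proc. STOC}, 1997.
\bibitem{cv} A.~Chernov and V.~Vovk, ``Prediction with expert evaluators' advice,'' in \emph{Proc. ALT}, 2009.
\bibitem{bs} J.~L. Bentley and J.~B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol.~1, no.~4, 1980.
\bibitem{griewank} A.~Griewank, ``Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation,'' \emph{Optim. Methods Softw.}, vol.~1, no.~1, 1992.
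\bibitem{dnw} C.~Dwork, M.~Naor, and H.~Wee, ``Pebbling and proofs of work,'' in \emph{Proc. CRYPTO}, 2005.
\bibitem{cg} B.~Chor and O.~Goldreich, ``On the power of two-point based sampling,'' \emph{J. Complexity}, vol.~5, no.~1, 1989.
\bibitem{sv} P.~Sen and S.~Venkatesh, ``Lower bounds for predecessor searching in the cell probe model,'' \emph{J. Comput. Syst. Sci.}, vol.~74, no.~3, 2008.
\bibitem{hw} M.~Herbster and M.~K. Warmuth, ``Tracking the best expert,'' \emph{Mach. Learn.}, vol.~32, no.~2, 1998.
\bibitem{zw} Q.~Zhang and W.~Wang, ``An efficient algorithm for approximate biased quantile computation in data streams,'' in \emph{Proc. CIKM}, 2007.
\end{thebibliography}

\end{document}
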